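# How To Sell Second in a Sequential Auction Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rival sells one unit to $N\ge3$ buyers in a first- or second-price auction with no reserve price. A seller with an identical unit comes next. She commits in advance to a mechanism that may depend on the bids in the rival's auction, but buyers can refuse to deal with her. Values are i.i.d. from a regular distribution on $[0,\bar x]$. We find her optimum over anonymous mechanisms and symmetric equilibria. She induces buyers to bid as if their values came from a weaker distribution, and offers her unit to at most one loser, at a price set by his losing bid. For a second-price rival, we compare her revenue with Hendricks and Wiseman's optimum for selling first. For each fixed distribution, selling second is strictly better when $N$ is large. With uniform values, it is better exactly when $N\ge4$.

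## 1 Introduction

When similar goods are auctioned one after another by different owners, later sellers can often see what happened earlier. Online platforms display bid histories, and auction houses publish prices. A later seller can therefore announce terms that depend on how a buyer bid in somebody else's auction. We ask how she should use that ability, and whether it makes going second better than going first.

Hendricks and Wiseman [6] solve the problem of a seller who goes first, ahead of a second-price auction. She profits by charging the eventual winner of that auction for removing his strongest competitor. A seller who goes second has no such opportunity, because the rival's winner already has what he wants. She does have a different one. Any surplus that buyers gain from a low price in the rival's auction is information rent that she need not provide herself.

We keep the buyers of [6], with lowest value zero, and reverse the order of the sellers. The seller commits to her mechanism before the rival's auction but deals with buyers only after it. Throughout, we consider anonymous mechanisms and symmetric equilibria.

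Our first result is the optimal mechanism for every regular distribution $F$. The seller's difficulty is that a buyer's outside option, which is to outbid the others and ignore her, improves as she pushes bids down. At the optimum this constraint binds for every type. Buyers bid as they would in a stand-alone auction with values drawn from a weaker distribution $S$, and they receive exactly the payoffs of that auction. Revenues are the same whether the rival uses a first-price or a second-price rule.

The intuition comes from a change in marginal revenue. A monopolist's marginal revenue from type $x$ is $x-(1-F(x))/f(x)$. Here it is
$$x-\frac{S(x)-F(x)}{f(x)},$$
because the rival bears the rest of the rent. If the seller never serves type $x$, then $S(x)=F(x)$, and the marginal revenue from serving him is his whole value. So she may ration low types, but she sets no reserve price.

Our second result compares the two orders against a second-price rival. Fix $F$ and let $N$ grow. Consider the gap between the seller's monopoly revenue and her revenue in a sequence of two standard auctions. The best mechanism for selling first recovers a vanishing share of that gap. The best mechanism for selling second recovers a share tending to $1-\delta\approx0.404$, where $\delta$ is the Euler–Gompertz constant. She can obtain that limiting share while keeping the allocation efficient.

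The closest work is [6] and its companion [7], in which the later seller chooses a reserve price for a second-price auction. Milgrom and Weber [12] study sequences of standard auctions. Salmon and Wilson [14] study second-chance offers made by the owner of the auctioned unit. In Goeree [5] and Dworczak [4], an auction reveals information to a given aftermarket; here the auction is given and the aftermarket is designed. Lucier and Saxena [9] and Babaioff et al. [1] study commitment by one of two strategic sellers facing a single buyer. In [1], where values are known, a committed seller who must be visited second earns only her Bertrand revenue.

Our seller resembles the organizer of a bidding ring (McAfee and McMillan [11], Marshall and Marx [10]), except that she cannot collect reports before the auction or tax its winner. Her participation constraints depend on type, as in Jullien [8], but they also depend on her own mechanism. We bound the rival's revenue through deviations to higher bids, an idea used by Bergemann et al. [2]. We also adapt the ironing of Myerson [13] and Toikka [15], and Border's [3] separation argument.

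Section 2 sets out the model. Section 3 derives the optimal mechanism, and Section 4 gives simple implementations. Section 5 compares revenues, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Model

There are $N\ge3$ risk-neutral buyers with unit demand. Write $n=N-1$. Their private values are independent draws from $F$ on $[0,\bar x]$. The density $f$ is continuous on $[0,\bar x]$ and positive on $(0,\bar x]$. The distribution is *regular*: $\psi(x)=x-(1-F(x))/f(x)$ is increasing. The $k$-th highest value is $X_{(k)}$. The seller and the rival each own one unit and value it at zero. There is no discounting or resale.

The timing is as follows.

1. The seller publicly commits to a mechanism. No other messages or payments precede the auction.
2. The rival holds a sealed-bid auction with no reserve price. Its format, first-price or second-price, is fixed and known. Ties are broken at random.
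3. The seller observes the bids and runs her mechanism. It may be any game that depends on the bids and determines transfers and the allocation of her unit. Any buyer may walk away instead of playing it.

The mechanism must be anonymous. The seller selects a symmetric Bayes–Nash equilibrium of the whole game. The equilibrium may be mixed, and bids need not be monotone in values. Let $R^{II}$ be the supremum of her expected revenue.

Define
$$\Gamma(u)=\left[u^{n-1}\big(n-(n-1)u\big)\right]^{1/n},\qquad \gamma(x)=\Gamma(F(x)),\qquad G(x)=\gamma(x)^n .$$
Thus $G=F^n+nF^{n-1}(1-F)$ is the probability that a given type is among the two highest. The function $\Gamma$ is strictly increasing and strictly concave, with $\Gamma'(1)=0$ and $u<\Gamma(u)<1$ on $(0,1)$. Integrals over types run from $0$ to $\bar x$ unless we say otherwise.

## 3 The Optimal Mechanism

Fix a mechanism and a symmetric equilibrium. Let $U(x)$ be the total payoff of type $x$, and let $H(x)$ be the probability that he gets a unit from at least one seller. Each strategy gives a payoff that is affine in $x$. Hence $U$ is convex and Lipschitz, with $U'=H$ almost everywhere. The two sellers together collect $N\int(xH-U)\,dF$.

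Bids in the rival's auction are i.i.d. Let $B$ be their quantile function, counting abstention as a bid of zero. Set
$$c(u)=\int_0^uB(v)\,d(v^n)\quad\text{(second-price)},\qquad c(u)=u^nB(u)\quad\text{(first-price)}.$$
In either format the rival's expected revenue is $N\int_0^1c(u)\,du$. Because buyers can walk away,
$$U(x)\ge xu^n-c(u)\qquad\text{for all }x\text{ and all }u\in(0,1).\tag{1}$$
To see this in the second-price auction, note that bidding $x$ and walking away yields $\int_0^1(x-B(v))^+d(v^n)$, which is at least the right side. In the first-price auction, a bid just above $B(u)$ wins with probability at least $u^n$. That gives (1) when $x>B(u)$, and otherwise (1) follows from $U\ge0$.

Now take any continuous distribution function $S$ on $[0,\bar x]$ with $S(0)=0$. Apply (1) at $u=S(x)$ and integrate against $dS$. The seller's revenue $R$ satisfies
$$R\le N\int(xH-U)\,dF-N\int(xS^n-U)\,dS .$$
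Integration by parts gives $\int U\,d(S-F)=-\int H(S-F)\,dx$. Therefore
$$R\le N\int H\,[F+xf-S]\,dx-\int(1-S^N)\,dx.\tag{2}$$

Suppose that $S=F+(x-\ell)f$ for a nonnegative, nondecreasing function $\ell$. At most two buyers are served, so the first term in (2) is
$$N\int \ell H\,dF\le E[\ell(X_{(1)})+\ell(X_{(2)})]=N\int \ell G\,dF.\tag{3}$$
We choose $\ell$ to make the resulting bound as small as possible.

**Definition 1.** For bounded, nondecreasing $\ell:[0,\bar x]\to[0,\infty)$, let
$$s_\ell=\max\{0,\;F+(x-\ell)f\},\qquad \Psi(\ell)=\int\left[s_\ell^N+N\ell Gf-1\right]dx .$$

The definition does not require $s_\ell$ to be a distribution function. Regularity makes it one at the minimum.

**Lemma 2.** *The functional $\Psi$ has a continuous minimizer $\lambda$ with $\lambda(x)\le x$. Put*
$$S=F+(x-\lambda)f,\qquad Q=S^n-F^n,\qquad \kappa=\frac{Q}{n(1-F)}.$$

*(a) $S$ is continuous and strictly increasing from $S(0)=0$ to $S(\bar x)=1$, and $S>F$ on $(0,\bar x)$.*

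*(b) $\int_z^{\bar x}(G-S^n)\,dF\ge0$ for every $z$, and $\int\lambda(G-S^n)\,dF=0$.*

*(c) $\kappa$ is nondecreasing and at most one on $(0,\bar x)$.*

To attain the bound, we will serve type $x$ with total probability $S(x)^n$. If the highest type wins the rival's auction, the seller must supply the remaining probability $Q(x)$ by selling only to losers. She can do so.

**Lemma 3.** *There is a symmetric random rule that, given the $N$ types, selects at most one buyer, never selects the highest, and selects each type $x$ with interim probability $Q(x)$.*

Both lemmas are proved in the appendix. To describe bids and prices, let
$$\zeta(x)=S^{-1}(F(x)),\qquad m(x)=\int_0^x t\,d\big(S(t)^n\big).$$
In a stand-alone auction with values drawn from $S$, type $x$ has expected payment $m(x)$. Our type $x$ will bid as type $\zeta(x)\le x$ does in that auction. Let $Z_{(k)}$ be the $k$-th highest of $N$ independent draws from $S$.

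**Theorem 4.** *Under the assumptions of Section 2, the following is optimal among anonymous mechanisms and symmetric equilibria.*

1. ***Bids:*** *Type $x$ bids $\beta(x)=\zeta(x)$ if the rival's auction is second-price. He bids $\beta(x)=m(\zeta(x))/F(x)^n$, with $\beta(0)=0$, if it is first-price.*
2. ***Allocation rule:*** *The seller infers types from bids and offers her unit to the loser, if any, selected by the rule in Lemma 3. Every type in $(0,\bar x)$ buys from her with positive probability.*
3. ***Transfers:*** *A selected buyer who bid $\beta(x)$ is offered the price*
$$P(x)=\frac{m(x)-m(\zeta(x))}{Q(x)}\in(\zeta(x),x).$$
*He may decline, and in equilibrium he accepts. The seller makes and receives no other payments.*
4. ***Revenue:*** *In either format, the rival earns $E[Z_{(2)}]$ and the seller earns*
$$R^{II}=\min_\ell\Psi(\ell)=E[\lambda(X_{(1)})+\lambda(X_{(2)})]-E[Z_{(1)}].$$

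*Every optimum gives the rival that same revenue and has $H=S^n$ almost everywhere.*

*Proof.* By Lemma 2(a), (2) and (3), no mechanism earns more than $\Psi(\lambda)$.

We next check that the stated behavior is an equilibrium. The function $\beta$ is continuous and strictly increasing. Since $Q(x)=S(x)^n-S(\zeta(x))^n$, the price $P(x)$ is the mean of the measure $d(S^n)$ conditioned on $[\zeta(x),x]$. It therefore lies inside that interval. Let the seller make no offer if anyone abstains or bids above $\beta(\bar x)$. Those actions then do no better than bidding $\beta(0)$ and $\beta(\bar x)$, respectively.

Suppose that type $x$ bids $\beta(q)$. Any offer he receives is at price $P(q)$, so it is optimal either always to accept or always to decline. His expected payment to the rival is $m(\zeta(q))$. The two plans yield, respectively,
$$xS(q)^n-m(q)\qquad\text{and}\qquad xS(\zeta(q))^n-m(\zeta(q)).$$
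Both have the form $\int_0^a(x-t)\,d(S(t)^n)$, which is maximized at $a=x$. Bidding $\beta(x)$ and accepting is thus a best response.

In this equilibrium $H=S^n$, $U=xS^n-m$ and $c(S(x))=m(x)$. Hence (2) holds with equality. So does (3), by Lemma 2(b). The seller earns $\Psi(\lambda)$, and the rival earns $N\int m\,dS=E[Z_{(2)}]$.

Finally, any optimum must satisfy (1) with equality at $u=S(x)$ for $S$-almost every $x$. These points are dense, and at each of them (1) shows that $S(x)^n$ is a subgradient of $U$. Continuity of $S$ gives $U'=S^n$. It follows that $c(S(x))=m(x)-U(0)$ at those points. Since $c\ge0$ and $U(0)\ge0$, letting $x\to0$ gives $U(0)=0$. This determines the rival's revenue. ∎

The minimization is often pointwise. The integrand of $\Psi$ has derivative $Nf(G-s_\ell^n)$ with respect to $\ell(x)$. On $(0,\bar x)$, that derivative has the sign of $\ell(x)-\xi(x)$, where
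$$\xi(x)=x-\frac{\gamma(x)-F(x)}{f(x)}<x .$$
If $\xi^+=\max\{\xi,0\}$ is nondecreasing, no ironing is needed. Then $\lambda=\xi^+$ and
$$S=\min\{F+xf,\ \gamma\}.\tag{4}$$
This case includes $F(x)=x^k$ on $[0,1]$ for all $k\ge1$ and all $N$. There $\xi=x[1-(\Gamma(F)/F-1)/k]$, and $\Gamma(u)/u$ is decreasing.

### 3.1 Example: Three buyers with uniform values

Let $N=3$ and $F(x)=x$. Then $S(x)=2x$ for $x\le2/5$, and $S(x)=\sqrt{2x-x^2}$ for larger $x$. Against a second-price rival, buyers bid
$$\beta(x)=\begin{cases}x/2&\text{if }x\le4/5,\\ 1-\sqrt{1-x^2}&\text{if }x\ge4/5.\end{cases}$$
A type $x\le2/5$ buys from the seller with probability $3x^2$, at price $7x/9$. A higher type buys whenever he is the runner-up. Using Lemma 2(b), the seller's revenue is
$$R^{II}=\int_0^1\left[6xS^2-2S^3-1\right]dx=\frac{41}{50}-\frac34\arcsin\frac35\approx0.337.\tag{5}$$
She sells with probability $21/25$, compared with $23/36$ when she goes first [6].

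## 4 Implementing the Optimal Mechanism

When $\xi^+$ is nondecreasing, the optimum is a second-chance offer to the runner-up in the rival's auction. By (4), $S\le\gamma$, so $\kappa\le F^{n-1}$. The seller offers her unit to the runner-up at price $P(x_{(2)})$ if and only if
$$F(x_{(3)})^{n-1}\le\kappa(x_{(2)}).$$
Type $x$ then receives an offer with probability $n(1-F(x))\kappa(x)=Q(x)$, as required. In the example, the condition is $2x_{(3)}(1-x_{(2)})\le3x_{(2)}^2$. As in [6], the second-highest type is served when his value is large relative to the third-highest.

If the rival's auction is also second-price, it is enough that the closing price be public. On seeing the price $\beta(q)$, the seller asks the runner-up to come forward. If exactly one buyer does so, she offers him the unit at $P(q)$ with probability $\kappa(q)/F(q)^{n-1}$. Otherwise she keeps it. When the others respond truthfully, a false claim produces two claimants and gains nothing. The payoffs available to a buyer are thus the same as in the proof of Theorem 4.

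## 5 Revenue Comparisons

In a sequence of two standard auctions without reserve prices, each seller earns $E[X_{(3)}]$ (Milgrom and Weber [12]). The later seller can do better without changing who is served.

**Proposition 5.** *Among anonymous mechanisms and symmetric equilibria in which the two highest types are always served, the seller's maximal revenue is*
$$R^e=E[X_{(3)}]+\int\Delta(F(x))\,dx,\qquad \Delta=N\Gamma^n-n\Gamma^N-\Phi,$$
*where $\Phi$ is the distribution function of the third-highest of $N$ uniform draws. Moreover, $\Delta>0$ on $(0,1)$. Regularity is not needed.*

*Proof.* Here $H=G$. Taking $S=\gamma$ in (2) bounds revenue by
$$\int\left[N(F+xf)G-n\gamma^N-1\right]dx.\tag{6}$$
Use the bids and prices of Theorem 4 with $S=\gamma$, and always make the offer to the runner-up. The same argument shows that this is an equilibrium and attains (6).

Buyers pay $N\int m\,dF=2E[X_{(3)}]$ in total. The rival earns the mean of the second-highest of $N$ draws from $\gamma$, whose distribution function is $N\gamma^n-n\gamma^N$. Subtracting gives the formula for $R^e$.

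Since $\Phi'=N(1-u)(\Gamma^n)'/2$,
$$\Delta'=N(1-u)(\Gamma^n)'\left[\frac{1-\Gamma}{1-u}-\frac12\right].$$
By strict concavity, $(1-\Gamma)/(1-u)$ falls strictly from one to zero. So $\Delta$ first rises and then falls. It vanishes at both endpoints and is therefore positive between them. ∎

Now let the rival use a second-price auction, and suppose the seller could instead complete her mechanism before it. Hendricks and Wiseman [6, Section 3] show that, for regular $F$ and with buyers bidding their values in the rival's auction, her optimal revenue would be
$$R^I=E\left[\big(\psi(X_{(2)})+X_{(2)}-X_{(3)}\big)^+\right].$$
They also show that the expression inside the positive part has mean $E[X_{(3)}]$. Thus
$$R^I=E[X_{(3)}]+E\left[\big(X_{(3)}-X_{(2)}-\psi(X_{(2)})\big)^+\right].\tag{7}$$
Let $R^M=E[\psi(X_{(1)})^+]$ be her optimal revenue with no rival [13], and let
$$\delta=\int_0^\infty\frac{e^{-t}}{1+t}\,dt\approx0.596 .$$

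**Theorem 6.** *Let the rival use a second-price auction, and maintain the assumptions of Section 2.*

*(a) Fix $F$. As $N\to\infty$,*
$$Nf(\bar x)(\bar x-R)\longrightarrow\begin{cases}2&\text{for }R=R^M,\\ 2+\delta&\text{for }R=R^{II}\text{ and for }R=R^e,\\ 3&\text{for }R=R^I\text{ and for }R=E[X_{(3)}].\end{cases}$$
*In particular, $R^{II}\ge R^e>R^I$ for all sufficiently large $N$.*

*(b) With uniform values, $R^I>R^{II}$ if $N=3$, and $R^{II}\ge R^e>R^I$ if $N\ge4$.*

*(c) For every $N$, some $F$ satisfying the assumptions has $R^I>\bar x>R^{II}$.*

The gain from going first in (7) arises only when the second-highest virtual value is negative. For fixed $F$, that event becomes exponentially rare. The gain from going second requires no withholding, and it remains proportional to the gaps between the top values. Part (c) shows that the number of buyers needed in (a) must depend on $F$.

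**Table 1: Revenues with three buyers and uniform values**

| | Seller | Rival |
|---|---|---|
| Two standard auctions, no reserves | 0.250 | 0.250 |
| Seller second, best efficient mechanism | 0.322 | 0.178 |
| Seller second, optimal mechanism | 0.337 | 0.259 |
| Seller first, optimal mechanism [6] | 0.382 | 0.289 |

## 6 Concluding Remarks

A seller who follows a rival's auction can shape the bidding in it through the terms she promises to its losers. With efficient allocation and no rent for the lowest type, revenue equivalence fixes the sum of the two sellers' revenues. It does not fix the division, and the later seller can move the division in her favor.

The restrictions of the model matter. The rival is passive and sets no reserve. The seller can commit, and she selects the equilibrium; we do not claim that it is unique. We also do not consider a seller who contracts both before and after the auction.

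Symmetry is a substantive restriction too. A second-price auction has an equilibrium in which one designated buyer bids $\bar x$ and the others bid zero. If the seller could select it, she would be a monopolist over the remaining buyers, and she would earn $5/12$ in the example. Admitting asymmetric equilibria can only raise the revenue from selling second, so the comparisons with $R^I$ that favor selling second would still hold.

## 7 Appendix: Proving Lemmas 2 and 3 and Theorem 6

### 7.1 Ironing: proof of Lemma 2

Since $\xi(x)<x$, replacing $\ell(x)$ by $\min\{\ell(x),x\}$ does not raise $\Psi$. Helly's selection theorem and bounded convergence then give a minimizer $\lambda$ with $0\le\lambda(x)\le x$. We may set $\lambda(\bar x)=\lambda(\bar x-)$.

The functions $\lambda+\varepsilon\mathbf 1_{[z,\bar x]}$ and $(1\pm\varepsilon)\lambda$ are admissible for small $\varepsilon>0$. Differentiating $\Psi$ in these directions gives (b).

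Write $D(z)=\int_z^{\bar x}(G-S^n)\,dF\ge0$. Since $\lambda(0+)=0$, Fubini's theorem and (b) give $\int D\,d\lambda=0$. So $D$ vanishes on $C$, the support of $d\lambda$ in $(0,\bar x)$.

Each $z\in C$ minimizes $D$, whose one-sided derivatives there are $(S(z\pm)^n-G(z))f(z)$. Hence
$$S(z-)\le\gamma(z)\le S(z+).$$
Monotonicity of $\lambda$ gives $S(z+)\le S(z)\le S(z-)$. It follows that $\lambda$ and $S$ are continuous, and that
$$S=\gamma\quad\text{and}\quad\kappa=F^{n-1}\qquad\text{on }C.\tag{8}$$

Next let $(a,b)$ be a component of $(0,\bar x)\setminus C$. On it, $\lambda$ equals a constant $\lambda_0\le a$, and
$$S=1+(\psi-\lambda_0)f .$$
If $b=\bar x$, then $S(\bar x)>1$, so $D$ would be negative just below $\bar x$. Therefore $b\in C$ and $S(b)<1$. By regularity, $\psi(x)\le\psi(b)<\lambda_0<x$ on $(a,b)$. Consequently
$$w=\frac{S-F}{1-F}=\left[1+\frac{\lambda_0-\psi}{x-\lambda_0}\right]^{-1}$$
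is nondecreasing on $(a,b)$ and lies in $(0,1)$. We have
$$S=1-(1-w)(1-F),\qquad \kappa=\frac wn\sum_{i=0}^{n-1}S^iF^{n-1-i}.$$
So on $(a,b)$, $S$ is strictly increasing and exceeds $F$, and $\kappa$ is nondecreasing.

By (8), the same properties hold on $C$. Every nonzero endpoint of a component lies in $C$, so continuity extends them to all of $(0,\bar x)$. Finally, no component ends at $\bar x$, so $C$ accumulates there. Then (8) gives $S(\bar x)=1$ and $\kappa\le1$. Clearly $S(0)=0$. ∎

### 7.2 Feasibility: proof of Lemma 3

Identify each type with its quantile $u\in[0,1]$, so that $Q(u)=n(1-u)\kappa(u)$. Call every buyer except the highest a loser. Lemma 2(b) says that
$$\int_z^1(1-u)\big(\kappa(u)-u^{n-1}\big)\,du\le0\qquad\text{for all }z.\tag{9}$$

*Step 1: raise the total probability to one.* Let $\bar\kappa=\max\{\kappa,k_0\}$ and
$$I(z)=\int_0^z(1-u)\big(\bar\kappa(u)-u^{n-1}\big)\,du .$$
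By (9) and continuity, we can choose $k_0\in[0,1]$ so that $I(1)=0$. Then $\bar Q=n(1-u)\bar\kappa$ satisfies $\bar Q\ge Q$ and $N\int_0^1\bar Q\,du=1$.

Since $\kappa$ is monotone, there is a $z_0$ such that $\bar\kappa=k_0$ below $z_0$ and $\bar\kappa=\kappa$ above it. For $z\ge z_0$, (9) and $I(1)=0$ give $I(z)\ge0$. On $[0,z_0]$, the derivative of $I$ can change sign only from positive to negative, so the minimum is at an endpoint. Hence $I\ge0$ everywhere.

*Step 2: an inequality for every set of types.* Let $A\subseteq[0,1]$ be measurable, and put $a(u)=|A\cap[0,u]|$. Conditioning on the second-highest type gives
$$\Pr(\text{all losers are in }A)=Nn\int_A(1-u)\,a(u)^{n-1}du .$$
Let $u(v)$ be the generalized inverse of $a$. It carries Lebesgue measure on $(0,|A|)$ to Lebesgue measure on $A$, and $u(v)-v$ is nonnegative and nondecreasing. Since $\bar\kappa(u(v))\ge\bar\kappa(v)$,
$$\int_A(1-u)\big[\bar\kappa(u)-a(u)^{n-1}\big]du\ \ge\ \int_0^{|A|}\frac{1-u(v)}{1-v}\,dI(v).$$
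The ratio on the right equals $1-(u(v)-v)/(1-v)$. It is nonnegative and nonincreasing, so it is a mixture of indicators of initial intervals. Because $I\ge0$, the right side is nonnegative.

Thus $N\int_A\bar Q\,du\ge\Pr(\text{all losers are in }A)$. Applying this to the complement of $A$ gives
$$N\int_AQ\,du\le N\int_A\bar Q\,du\le\Pr(\text{some loser is in }A).\tag{10}$$

*Step 3: separation.* The symmetric rules that select at most one loser form a closed, bounded, convex set in $L^2$. Their interim allocations therefore form a convex, weakly compact set $\mathcal Q\subset L^2[0,1]$. For any $\phi\in L^2[0,1]$, apply (10) to the sets $\{\phi>t\}$ and integrate over $t>0$. This gives
$$N\int_0^1\phi Q\,du\le E\Big[\max_{\text{losers }i}\phi(u_i)^+\Big].$$
The right side is attained by the rule that selects a loser with the largest positive $\phi(u_i)$. So no linear functional separates $Q$ from $\mathcal Q$, and $Q\in\mathcal Q$.

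The resulting rule is correct outside a null set of types. If exactly one loser has a type $u$ in that set, select him with probability $Q(u)/(1-u^n)\le1$ and select nobody else. If several do, select nobody. This corrects the exceptional types and leaves all other interim probabilities unchanged. ∎

### 7.3 Order of sale: proof of Theorem 6

We first compute the integral of $\Delta$. Put $y=n-(n-1)u$ and $J_b=\int_0^1u^{n-1/n}y^b\,du$. Differentiating $u^{n+1-1/n}y^b$ gives
$$(n+1-1/n+b)J_b=1+bnJ_{b-1}.$$
Use this at $b=1+1/n$ and at $b=1/n$ to get $\int_0^1\Gamma^N du=(2+J_{1/n-1})/(N+1)$. Also $\int_0^1\Gamma^ndu=2/N$ and $\int_0^1\Phi\,du=3/(N+1)$. Hence
$$\int_0^1\Delta\,du=\frac{1-\delta_N}{N+1},\qquad \delta_N=\int_0^1nu^{n-1}\Big(\frac uy\Big)^{1-1/n}du.\tag{11}$$
The substitution $u=e^{-t/n}$ and dominated convergence give $\delta_N\to\delta$.

#### 7.3.1 Part (a)

The functions $\Phi$ and $\Delta$ are nonnegative, and they are exponentially small in $N$, uniformly on compact subsets of $[0,1)$. Continuity of $f$ at $\bar x$ and (11) therefore give
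$$N(\bar x-E[X_{(3)}])\to\frac3{f(\bar x)},\qquad N(R^e-E[X_{(3)}])\to\frac{1-\delta}{f(\bar x)}.$$
The same argument gives $N(\bar x-E[X_{(2)}])\to2/f(\bar x)$.

Choose $p<\bar x$ with $\psi(p)\ge0$. Since $-\psi f\le1$, (7) implies
$$0\le R^I-E[X_{(3)}]\le E[(-\psi(X_{(2)}))^+]\le Nn\bar xF(p)^{N-2}.$$
Likewise, $R^M-E[X_{(2)}]=E[(-\psi(X_{(1)}))^+]\le N\bar xF(p)^n$. This proves every limit except the one for $R^{II}$.

It remains to show that $N(R^{II}-R^e)\to0$. For any admissible $\ell$ with $\ell(x)\le x$, Theorem 4 and (6) give
$$0\le R^{II}-R^e\le\int\left[s_\ell^N-\gamma^N-NG(s_\ell-\gamma)\right]dx.\tag{12}$$
Fix $\eta\in(0,1)$. Choose $x_0<\bar x$ and a constant $f_0$ such that $F(x_0)\ge1/2$ and $(1-\eta)f_0\le f\le f_0$ on $[x_0,\bar x]$. Set
$$\ell(x)=x-\frac{\gamma(x)-F(x)}{f_0}\quad\text{for }x\ge x_0,\qquad \ell(x)=\min\{x,\ell(x_0)\}\quad\text{for }x<x_0 .$$
For $u\ge1/2$, concavity gives $\Gamma'(u)\le\Gamma(u)/u\le2$, so $\ell$ is nondecreasing. Also $\gamma(x_0)\to F(x_0)$, so $\ell(x_0)\to x_0$. Thus $\ell$ is admissible for large $N$.

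Below $x_0$, both $s_\ell$ and $\gamma$ are eventually bounded away from one. That part of (12) is exponentially small.

Above $x_0$, we have $s_\ell=(1-\theta)\gamma+\theta F$ with $\theta=1-f/f_0\in[0,\eta]$. The integrand in (12) is convex in $s_\ell$ and vanishes at $\gamma$. It is therefore at most
$$\theta\left[F^N-\gamma^N+NG(\gamma-F)\right]\le\eta NG(1-F).$$
Since $N\int_0^1\Gamma^n(1-u)\,du=3/(N+1)$, we obtain
$$\limsup_{N\to\infty}N(R^{II}-R^e)\le\frac{3\eta}{(1-\eta)f(\bar x)} .$$
Letting $\eta\to0$ completes the proof of (a).

#### 7.3.2 Part (b)

Normalize $\bar x=1$. By (7),
$$\begin{aligned}R^I-E[X_{(3)}]&=Nn(n-1)\int_0^{1/2}t^{N-3}\int_t^{(1+t)/3}(1+t-3x)(1-x)\,dx\,dt\\&=\frac{2^{2-N}(3N+10)}{18(N+1)},\end{aligned}$$
because the inner integral is $(1-2t)^2/12+7(1-2t)^3/108$. For $N=3$ this gives $R^I=55/144$, which exceeds (5).

By (11), $R^e>R^I$ exactly when
$$\delta_N<1-2^{2-N}(3N+10)/18 .$$
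The right side is $25/36$ at $N=4$, and it is at least $119/144$ for $N\ge5$. Jensen's inequality gives $\delta_N\le\mu^{1-1/n}$, where $\mu=\int_0^1(nu^n/y)\,du$.

For $N=4$, we have $\mu=\frac{81}{16}\ln3-5<\frac9{16}$. Hence $\delta_4<(3/4)^{4/3}<25/36$.

For $N\ge5$, Bernoulli's inequality gives $y\ge2-u^{n-1}$, so $1/y\le(1+u^{n-1})/2$ and $\mu<3/4$. Hence $\delta_N<(3/4)^{3/4}<119/144$.

#### 7.3.3 Part (c)

Taking $\ell(x)=x$ in Theorem 4 gives $R^{II}\le E[X_{(2)}]<\bar x$.

For a lower bound on $R^I$, condition on $X_{(3)}=t$. Then $X_{(2)}$ has survival function $[(1-F(x))/(1-F(t))]^2$ for $x\ge t$. For $b\ge t$, integration by parts gives
$$E\big[(\psi(X_{(2)})+X_{(2)}-t)\mathbf 1\{X_{(2)}\ge b\}\,\big|\,t\big]=(2b-t)\Pr(X_{(2)}\ge b\mid t).$$
Taking $b=\max\{a,t\}$ shows that, for every $a<\bar x$,
$$R^I\ge a\Pr(X_{(2)}\ge a)+E\big[(a-X_{(3)})\mathbf 1\{X_{(2)}\ge a>X_{(3)}\}\big].$$

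Let $F(x)=\varepsilon x+(1-\varepsilon)x^k$ on $[0,1]$, with $k\ge2$. Its density is continuous, positive and increasing, so it satisfies our assumptions. As $k\to\infty$ and then $a\to1$, the lower bound tends to
$$1-\varepsilon^N-N(1-\varepsilon)\varepsilon^{N-1}+\frac N2(1-\varepsilon)^2\varepsilon^{N-2}.$$
This exceeds one for small $\varepsilon>0$. So $R^I>1=\bar x$ for such an $\varepsilon$ and large $k$. ∎
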